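# Cut Admissibility for Dynamic Hypersequents by a Countermodel Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerouvillois and Poggiolesi introduced a calculus of indexed dynamic hypersequents with event store for Dynamic Epistemic Logic (DEL) over multi-agent S5, and argued syntactically that it admits cut. We give a short semantic proof, for arbitrary hypersequents, stores and cut formulas, which needs no preliminary lemma on structural rules. We read composite events componentwise, and we close the side condition of one axiom under transitivity. Without this correction, cut is not admissible. We also show that the calculus is sound but incomplete for DEL. With one additional rule, the same construction yields soundness, completeness and cut admissibility.

**Keywords:** proof theory; dynamic epistemic logic; hypersequents; cut admissibility; general models

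## 1. Introduction

Dynamic Epistemic Logic (DEL) describes how announcements, observations and other events change what agents know (Baltag, Moss and Solecki, 1998; van Ditmarsch, van der Hoek and Kooi, 2007). Its proof systems include tableaux (Aucher and Schwarzentruber, 2013), labelled calculi (Nomura, Ono and Sano, 2020) and display calculi (Frittella et al., 2016). Over S5, Liu and Sano (2026) give ordinary sequent calculi in which cut can be restricted but not removed.

Lerouvillois and Poggiolesi (2026b), henceforth LP, propose the calculus $\mathbf{IDHS}_{\mathrm{DEL}}$. It combines hypersequents for S5 (Poggiolesi, 2008, 2013) with dynamic hypersequents for public announcements (Lerouvillois and Poggiolesi, 2026a). Their main result, Theorem 13, states that cut is admissible. The argument is a double induction with an analysis of pairs of rules. It rests on lemmas for generalised axioms, three weakening rules, three merge rules, the removal of empty components, invertibility, contraction and the permutation of rules. We know of no other proof. For public announcements, Lerouvillois and Straßburger (2026) also obtain cut admissibility in deep inference from the syntactic theorem for hypersequents.

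The aim of this paper is to replace that argument by one countermodel construction. Cut is admissible in any calculus that derives exactly the hypersequents without a countermodel. The obstacle is that the models of DEL do not characterise $\mathbf{IDHS}_{\mathrm{DEL}}$ in this way, because no rule says that an event variable denotes one of the points of its event model. We therefore use *general models*, in which further events may exist. A failed proof search then describes a countermodel directly, with each variable denoting itself.

Theorems 11 (completeness) and 13 (cut) of LP both fail as printed, so we state precisely what we prove. Section 4 lists the conventions with which we read their definitions.

1. **Cut.** An axiom of LP compares two sequences of events that differ by one composition. Let $\mathbf H$ be their calculus with any number of compositions allowed in this axiom. Then cut is admissible in $\mathbf H$ (Theorem 7). With the one-step axiom it is not (Proposition 9). The change has no effect on hypersequents in which no composition occurs.
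2. **Completeness.** Neither version derives every validity of DEL (Proposition 5). Adding one rule, which instantiates event variables, gives a calculus $\mathbf H^+$ that is sound and complete for DEL and admits cut (Theorems 6 and 7).

Extracting a countermodel from a fair proof search is a classical method (see Schütte, 1977). Bílková, Fussner and Kuznets (2025) obtain cut admissibility from proof search for static multi-agent S5. Our treatment of sequences of events is close to the tableaux of Balbiani et al. (2010) and of Aucher and Schwarzentruber (2013). General models follow the idea of Henkin (1950), and evaluation at histories is familiar from van Benthem et al. (2009). Wang and Cao (2013) use non-standard semantics to detect incompleteness in logics of announcements. Our contribution is a semantics that fits the event store exactly, together with the proof and the corrections it yields.

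*Section* 2 recalls DEL. *Section* 3 presents the hypersequents and their interpretation, and *Section* 4 the calculus. *Section* 5 proves soundness and completeness, *Section* 6 deduces cut admissibility, and *Section* 7 concludes.

## 2. Dynamic Epistemic Logic

Fix a countable set of propositional letters $p,q,\dots$ and a finite set of agents $a,b,\dots$.

**Definition 1 (Formulas and event models).** The formulas of $\mathcal L_{DEL}$ are
$$A::=p\mid\neg A\mid A\wedge A\mid K_aA\mid[e]A,$$
where $e$ is a pointed event model. An *event model* $M$ has a finite non-empty set $E^M$ of points, equivalence relations $\sim_a^M$ on it, and a previously constructed formula $\mathrm{pre}(e)$ for each point $e$. We identify a point with the corresponding pointed model.

The *composition* $(M;N)$ has points $(e;f)$, for $e\in E^M$ and $f\in E^N$. They are related componentwise, and
$$\mathrm{pre}((e;f))=\mathrm{pre}(e)\wedge[e]\mathrm{pre}(f).\tag{1}$$
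We treat composition as a constructor, so an event model is either *basic*, that is, given outright, or a composition. Points of basic models come from a fixed countable supply.

**Definition 2 (Semantics).** An *epistemic model* $\mathcal M=(W,\{\sim_a\},V)$ consists of a set of worlds, equivalence relations on it, and a valuation. Letters, connectives and $K_a$ have their Kripke semantics. For $e\in E^M$,
$$\mathcal M,w\vDash[e]A\quad\text{iff}\quad\mathcal M,w\nvDash\mathrm{pre}(e)\ \text{ or }\ \mathcal M\times M,(w,e)\vDash A.$$
The worlds of $\mathcal M\times M$ are the pairs $(w,e)$ with $\mathcal M,w\vDash\mathrm{pre}(e)$. They are related componentwise, and $(w,e)$ satisfies the same letters as $w$. We write $\vDash_{DEL}A$ if $A$ holds at every world of every epistemic model.

By (1), the map $((w,e),f)\mapsto(w,(e;f))$ is an isomorphism
$$(\mathcal M\times M)\times N\;\cong\;\mathcal M\times(M;N).\tag{2}$$

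## 3. Indexed Dynamic Hypersequents for DEL

We first describe the syntactic objects, which are due to LP, and then interpret them.

**Definition 3 (Events).** A *basic event* is a *constant*, meaning a point of a basic event model, or a *variable* $x,y,\dots$. Each has a basic event model as its *sort*. The sort of a constant is its own model, and each basic sort has countably infinitely many variables.

*Events* are generated from basic events by composition: if $e,f$ have sorts $M,N$, then $(e;f)$ has sort $(M;N)$. A *pattern* $\xi,\zeta$ is an event built from pairwise distinct variables. In particular, a pattern of basic sort is a variable.

A *label* $\alpha,\beta$ is a finite sequence of events, and $\epsilon$ is the empty label. The *flattening* $\overline\alpha$ lists the basic events of $\alpha$ from left to right. For example, $(e;f)\cdot g$ flattens to $e\cdot f\cdot g$ when $e,f,g$ are basic.

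Relations between basic events extend componentwise: two events, or two labels, are related when they have the same sorts and their corresponding basic events are related.

The calculus uses the extended formulas
$$A::=p\mid\mathrm{pre}(x)\mid\neg A\mid A\wedge A\mid K_aA\mid[e]A\mid\textstyle\bigwedge_{e\sim_a\xi}A,$$
where $e$ is any event and $\xi$ is a pattern of the same sort. The last constructor is primitive and binds the variables of $\xi$ in $A$. The *atoms* are $p$ and $\mathrm{pre}(x)$. For a constant $e$, the expression $\mathrm{pre}(e)$ stands for its precondition, and for a composite event it is given by (1). Substitution respects sorts, avoids capture, and turns $\mathrm{pre}(x)$ into $\mathrm{pre}(f)$ when $f$ replaces $x$.

**Definition 4 (Hypersequents with event store).** A *dynamic sequent* is an expression
$$/\!\!/_{\alpha_1}\,\Gamma_1\Rightarrow\Delta_1\ \cdots\ /\!\!/_{\alpha_k}\,\Gamma_k\Rightarrow\Delta_k\qquad(k\ge1),$$
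with distinct labels $\alpha_i$ and finite multisets of formulas $\Gamma_i,\Delta_i$.

An *indexed dynamic hypersequent* is an expression $G=\eta_1:X_1\mid\cdots\mid\eta_m:X_m$. Each *world-component* $\eta_i:X_i$ consists of a dynamic sequent and a set of indices $na$, with $n\in\mathbb N$ and at most one index for each agent $a$. Distinct world-components share at most one index. The graph given by sharing an index is connected, and the members of any cycle have an index in common.

An *event store* $\mathfrak E$ is a finite set of *entries* $e\sim_af$ between basic events of equal sort. An entry between composite events or labels abbreviates the entries between corresponding basic events. Each variable of the store must be linked to a constant by a chain of entries.

By a *hypersequent* we mean a pair $S=G\parallel\mathfrak E$ in which every free variable of $G$ occurs in $\mathfrak E$.

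We refer to world-components by names $w,v,\dots$ from a countable set. We write $w\sim_av$ if they are equal or share an index $na$. This is an equivalence relation. The least equivalence relation on basic events containing the $a$-entries of the store is written $\approx_a$.

A pair $s=(w,\alpha)$ is a *component* of $S$ if $w$ has a sequent labelled $\alpha$. We put $s\cdot e=(w,\alpha\cdot e)$. We say that $S$ *contains* $\mathsf L(s,A)$ or $\mathsf R(s,A)$ if $A$ occurs on the left or on the right of that sequent, respectively.

Our inductions use the following variant of the complexity measure of LP.

**Definition 5 (Weight).** A basic event $e$ of sort $M$ has weight $|e|=\max_{f\in E^M}|\mathrm{pre}(f)|$. Moreover,
$$|p|=1,\qquad|\mathrm{pre}(x)|=|x|,\qquad|\neg A|=|K_aA|=\big|\textstyle\bigwedge_{e\sim_a\xi}A\big|=|A|+1,$$
$$|A\wedge B|=\max(|A|,|B|)+1,\qquad|[e]A|=|e|+|A|+1,\qquad|(e;f)|=|e|+|f|+2.$$
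The weight of a label is the sum of the weights of its events.

This is well defined because preconditions are constructed before their models. The weight of an event depends only on its sort, and induction using (1) gives $|\mathrm{pre}(e)|\le|e|$. Hence substitution does not increase weight, related labels have equal weight, and
$$|\beta'|+|\mathrm{pre}(d)|\le|\beta|\quad\text{whenever }\beta'\cdot d\text{ is a prefix of }\beta.\tag{3}$$

We now turn to the interpretation. The rules will treat $\mathrm{pre}(x)$ as an atom, and will learn about indistinguishability of events only from the store. Our models leave exactly these two things open.

**Definition 6 (General models).** A *general model* consists of:

- an epistemic model $(W,\{\sim_a\},V)$;
- pairwise disjoint sets $D_M\supseteq E^M$, one for each basic event model $M$, each with arbitrary equivalence relations $\sim_a$;
- a set $Q(d)\subseteq W\times D^*$ for each non-constant $d\in D$, where $D=\bigcup_MD_M$.

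It is *standard* if every $D_M$ is $E^M$ with the relations $\sim_a^M$.

We use the elements of $D_M$ as basic events of sort $M$. For non-constant $d$, the formula $\mathrm{pre}(d)$ is an atom of weight $|d|$. A *position* is a pair $t=(w,\gamma)\in W\times D^*$, and $t\cdot e$ denotes $(w,\gamma\cdot\overline e)$. Truth at $t$ is classical for $\neg$ and $\wedge$, and
$$\begin{aligned}
t&\vDash p&&\text{iff}\quad w\in V(p),\\
t&\vDash\mathrm{pre}(d)&&\text{iff}\quad t\in Q(d)\qquad(d\in D\text{ not a constant}),\\
t&\vDash[e]A&&\text{iff}\quad t\nvDash\mathrm{pre}(e)\text{ or }t\cdot e\vDash A,\\
t&\vDash\textstyle\bigwedge_{e\sim_a\xi}A&&\text{iff}\quad t\vDash A[f/\xi]\text{ for all }f\sim_ae,\\
t&\vDash K_aA&&\text{iff}\quad(v,\delta)\vDash A\text{ for all executable }(v,\delta)\text{ with }v\sim_aw,\ \delta\sim_a\gamma.
\end{aligned}$$
Here $(v,\delta)$ is *executable* if $(v,\delta')\vDash\mathrm{pre}(d)$ for every prefix $\delta'\cdot d$ of $\delta$. By (3) and $|\overline e|\le|e|$, this is a recursion on $|\gamma|+|A|$.

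For a label $\alpha$ over $D$, possibly containing composite events, let $\langle w,\alpha\rangle$ be the position $(w,\overline\alpha)$.

**Lemma 1.** *In every general model:*

*(a) $t\cdot e$ is executable iff $t$ is executable and $t\vDash\mathrm{pre}(e)$.*

*(b) $\langle w,\alpha\rangle\vDash K_aA$ iff $A$ holds at every executable $\langle v,\beta\rangle$ with $v\sim_aw$ and $\beta\sim_a\alpha$.*

*Proof.* (a) For basic $e$ this is the definition. By induction, $t\cdot(e;f)=(t\cdot e)\cdot f$ is executable iff $t$ is executable, $t\vDash\mathrm{pre}(e)$ and $t\cdot e\vDash\mathrm{pre}(f)$. Now use (1).

(b) The words related to $\overline\alpha$ are exactly the flattenings of the labels related to $\alpha$. ∎

The next lemma connects general models with DEL. It is not needed for cut admissibility.

**Lemma 2.** *In the standard model over $\mathcal M$, for every $A\in\mathcal L_{DEL}$, we have $(w,\epsilon)\vDash A$ iff $\mathcal M,w\vDash A$.*

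*Proof.* Let $\mathcal M^\gamma$ result from updating $\mathcal M$ successively by the sorts of the letters of $\gamma$, and regard its worlds as positions. We show by induction on $|\gamma|+|A|$ that the two notions of truth agree on $A$ at each world $t=(w,\gamma)$ of $\mathcal M^\gamma$. Letters and connectives are immediate.

For $[e]B$ with $e\in E^M$, the two notions agree on $\mathrm{pre}(e)$. If it holds, repeated use of (2) identifies the world $(t,e)$ of $\mathcal M^\gamma\times M$ with the world $t\cdot e$ of $\mathcal M^{\gamma\cdot\overline e}$. There they agree on $B$.

For $K_aB$, let $\delta\sim_a\gamma$. By (3), the induction hypothesis applies to the successive preconditions along $\delta$. So $(v,\delta)$ is executable iff it is a world of $\mathcal M^\delta=\mathcal M^\gamma$. At such worlds the two notions agree on $B$. ∎

**Definition 7 (Countermodels).** A *countermodel* of a hypersequent $S$ is a general model with a map $h$ sending world-components to worlds, and free variables to elements of $D$ of the same sort. We let $h$ act on events and formulas by substitution, and put $h(w,\alpha)=\langle hw,h\alpha\rangle$. We require that:

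1. $w\sim_av$ implies $hw\sim_ahv$, and $e\approx_af$ implies $he\sim_ahf$;
2. $hs$ is executable for each component $s$;
3. $hs\vDash hA$ whenever $S$ contains $\mathsf L(s,A)$, and $hs\nvDash hA$ whenever $S$ contains $\mathsf R(s,A)$.

## 4. The calculus $\mathbf H$

**Axioms.** A hypersequent is an axiom if it contains either

- **(Ax1)** $\mathsf L(s,p)$ and $\mathsf R(s,p)$; or
- **(Ax2)** $\mathsf L((w,\alpha),\mathrm{pre}(x))$ and $\mathsf R((w,\beta),\mathrm{pre}(x))$, where $\overline\alpha=\overline\beta$.

**Rules.** We display the rules bottom-up, with $s=(w,\alpha)$. A premise is obtained from the conclusion by making the listed additions, creating a component if it is absent. The word **or** separates different premises. A rule marked † also deletes the occurrence of its principal formula. Nothing else is ever deleted.

| Rule | The conclusion contains | A premise adds |
|---|---|---|
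| (L¬)† | $\mathsf L(s,\neg A)$ | $\mathsf R(s,A)$ |
| (R¬)† | $\mathsf R(s,\neg A)$ | $\mathsf L(s,A)$ |
| (L∧)† | $\mathsf L(s,A\wedge B)$ | $\mathsf L(s,A)$ and $\mathsf L(s,B)$ |
| (R∧)† | $\mathsf R(s,A\wedge B)$ | $\mathsf R(s,A)$ **or** $\mathsf R(s,B)$ |
| (L⋀) | $\mathsf L(s,\bigwedge_{e\sim_a\xi}A)$, with $e\approx_af$ | $\mathsf L(s,A[f/\xi])$ |
| (R⋀)† | $\mathsf R(s,\bigwedge_{e\sim_a\xi}A)$ | $\mathsf R(s,A[\zeta/\xi])$ and $e\sim_a\zeta$ |
| (LK) | $\mathsf L(s,K_aA)$, with $w\sim_av$ and $\alpha\approx_a\beta$ | $\mathsf R((v,\beta_j),\mathrm{pre}(d_{j+1}))$ **or** … **or** $\mathsf R((v,\beta_{k-1}),\mathrm{pre}(d_k))$ **or** $\mathsf L((v,\beta),A)$ |
| (RK)† | $\mathsf R(s,K_aA)$ | $\mathsf R((v,\chi),A)$ and $\alpha\sim_a\chi$ |
| (L[·])† | $\mathsf L(s,[e]A)$ | $\mathsf R(s,\mathrm{pre}(e))$ **or** $\mathsf L(s\cdot e,A)$ |
| (R[·])† | $\mathsf R(s,[e]A)$ | $\mathsf L(s,\mathrm{pre}(e))$ and $\mathsf R(s\cdot e,A)$ |
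| (Lat) | $\mathsf L(s\cdot e,p)$ and the component $s$ | $\mathsf L(s,p)$ |
| (Rat) | $\mathsf R(s\cdot e,p)$ and the component $s$ | $\mathsf R(s,p)$ |
| (New) | the component $s\cdot e$, but not $s$ | the empty component $s$ |
| (Recall) | the components $s$ and $s\cdot e$ | $\mathsf L(s,\mathrm{pre}(e))$ |

In (R⋀) and (RK), the pattern $\zeta$ and the label $\chi$ are built from distinct fresh variables. In (RK), $v$ is a new world-component whose only index is the $a$-index of $w$. If $w$ has no such index, it receives a fresh one.

In (LK), $\beta=d_1\cdots d_k$ and $\beta_i=d_1\cdots d_i$. Some $(v,\beta_i)$ must be a component, and $j$ is the largest such $i$. When $j=k$, only the last premise is present. The four left modal rules of LP are the cases $v=w$ or $v\ne w$, with $j=k$ or $j<k$.

Read bottom-up, every rule preserves the conditions of Definition 4. In particular, only (RK) changes the indices, and it attaches one world-component through a single index.

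**Remark (Comparison with LP).** We read the definitions of LP with four conventions.

1. The constant $\bot$, for which they give no axiom, abbreviates $p\wedge\neg p$.
2. Events linked in a store belong to the same event model, as their complexity measure presupposes. Sorts record this.
3. They allow $\alpha=\beta$ and $e=f$ in the left rules. By taking $\approx_a$ reflexive, we allow equality letter by letter.
4. A variable standing for a composite event is always written as a pattern, and composite events are related componentwise. Their definitions do not spell this out, but the $K_a$ case of their Lemma 10 applies (RK) in this way.

We also make one correction. Their axioms give (Ax2) only when $\alpha=\beta$, or when the labels differ by one replacement of $e\cdot f$ with $(e;f)$. Our condition $\overline\alpha=\overline\beta$ is the transitive closure of theirs.

If no composition occurs in a hypersequent, including inside preconditions, then none occurs in any derivation of it. For such hypersequents, convention 4 and the correction have no effect.

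## 5. Soundness and Completeness

We show that $\mathbf H$ derives exactly the hypersequents without a countermodel. We then turn to completeness for DEL.

**Theorem 3 (Soundness).** *A hypersequent derivable in $\mathbf H$ has no countermodel.*

*Proof.* An axiom has no countermodel, since one formula would be both true and false at the same position. It remains to turn a countermodel $h$ of the conclusion of a rule into a countermodel of some premise. We do this without changing the general model.

The propositional rules and (L⋀) follow from the truth clauses. For (Lat) and (Rat), the truth of $p$ depends only on the world. The rules (New) and (Recall) follow from Lemma 1(a).

For (L[·]), take the first premise if $\mathrm{pre}(he)$ is false at $hs$. Otherwise $h(s\cdot e)$ is executable and satisfies $hA$, so take the second. For (R[·]), $\mathrm{pre}(he)$ is true at $hs$, so $h(s\cdot e)$ is executable, and it falsifies $hA$.

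For (R⋀), extend $h$ by sending $\zeta$ to an event that witnesses the failure of the principal formula. For (RK), Lemma 1(b) gives an executable $\langle u,\beta\rangle$ falsifying $hA$, with $u\sim_ahw$ and $\beta\sim_ah\alpha$. Extend $h$ by $v\mapsto u$ and $\chi\mapsto\beta$. Both extensions are possible because the new variables are fresh and distinct. Condition 1 of Definition 7 is preserved because the relations of the model are equivalences.

For (LK), if $h(v,\beta)$ is executable, it satisfies $hA$ by Lemma 1(b), and we take the last premise. Otherwise, let $i>j$ be least such that $h(v,\beta_i)$ is not executable. Since $h(v,\beta_j)$ is executable, so is $h(v,\beta_{i-1})$, and it falsifies $\mathrm{pre}(hd_i)$ by Lemma 1(a). We take the premise adding $\mathsf R((v,\beta_{i-1}),\mathrm{pre}(d_i))$. ∎

**Theorem 4 (Completeness for general models).** *A hypersequent that is not derivable in $\mathbf H$ has a countermodel.*

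*Proof.* Let $S_0$ be underivable.

*The branch.* A *task* is a rule together with a choice of the data in the middle column of the table. There are countably many tasks, so we can list them with each appearing infinitely often. If the $n$th task applies to $S_n$, let $S_{n+1}$ be an underivable premise of that application. Such a premise exists because $S_n$ is underivable. If the task does not apply, let $S_{n+1}=S_n$.

From now on, $\mathsf L(s,A)$ and $\mathsf R(s,A)$ mean that some $S_n$ contains them. Components, $\sim_a$ and $\approx_a$ also refer to the union over all $n$. The branch has three properties.

(i) *Every prefix of a component is a component. If $s\cdot e$ is a component, then $\mathsf L(s,\mathrm{pre}(e))$.* This follows from the tasks (New) and (Recall). In particular, $(v,\epsilon)$ is a component for every world-component $v$.

(ii) *Whenever the middle column of a rule other than (New) holds on the branch, so do the additions of one of its premises.* Indeed, components, indices and entries persist, and a formula persists until its own rule is applied to it. By (i), the prefix required in (LK) is eventually present. So the task is eventually carried out.

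(iii) *The branch contains no pair as in (Ax1) or (Ax2).* Atoms are never deleted, so such a pair would make some $S_n$ an axiom.

*The model.* Let $W$ be the set of world-components, with the relations $\sim_a$. Let $D_M$ consist of all constants and variables of sort $M$, with the relations $\approx_a$. Put
$$V(p)=\{w:\mathsf L((w,\epsilon),p)\},\qquad Q(x)=\{\langle w,\alpha\rangle:\mathsf L((w,\alpha),\mathrm{pre}(x))\}.$$
We prove, by induction on $|\alpha|+|A|$, that for $s=(w,\alpha)$
$$\mathsf L(s,A)\text{ implies }\langle w,\alpha\rangle\vDash A,\qquad\mathsf R(s,A)\text{ implies }\langle w,\alpha\rangle\nvDash A.\tag{4}$$

- Case $A=p$. By (i) and (ii), the rules (Lat) and (Rat) carry $p$ to the same side of $(w,\epsilon)$. Now use the definition of $V$ and (iii).

- Case $A=\mathrm{pre}(x)$. Use the definition of $Q$ and (iii).

- Cases $\neg B$, $B\wedge C$, $[e]B$ and $\bigwedge_{e\sim_a\xi}B$. Apply (ii), doing so for every $f\approx_ae$ in the case of (L⋀). Each added formula, taken with its label, has smaller weight. The induction hypothesis then gives exactly what the truth clause for $A$ requires.

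- Case $\mathsf R(s,K_aB)$. By (ii), $\mathsf R((v,\beta),B)$ for some $v\sim_aw$ and $\beta\approx_a\alpha$. Since $|\beta|=|\alpha|$, the induction hypothesis makes $B$ false at $\langle v,\beta\rangle$. By (i), $\mathsf L((v,\beta'),\mathrm{pre}(d))$ for each prefix $\beta'\cdot d$ of $\beta$. These preconditions are true by (3) and the induction hypothesis. By Lemma 1, $\langle v,\beta\rangle$ is executable and $K_aB$ is false at $\langle w,\alpha\rangle$.

- Case $\mathsf L(s,K_aB)$. Let $\langle v,\beta\rangle$ be executable, with $v\sim_aw$ and $\beta\approx_a\alpha$. By (ii), either $\mathsf L((v,\beta),B)$, or $\mathsf R((v,\beta'),\mathrm{pre}(d))$ for some prefix $\beta'\cdot d$ of $\beta$. In the second case, (3) and the induction hypothesis make that precondition false, contrary to Lemma 1(a). So the first case holds, and $B$ is true at $\langle v,\beta\rangle$. By Lemma 1(b), $K_aB$ is true at $\langle w,\alpha\rangle$.

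This proves (4). By (i), (4) and Lemma 1(a), every component denotes an executable position. The identity map is therefore a countermodel of $S_0$. ∎

Theorems 3 and 4 are all that cut admissibility for $\mathbf H$ requires. By Theorem 3 and Lemma 2, $\mathbf H$ is also sound for DEL. It is not, however, complete.

**Proposition 5.** *Let $e$ be the only point of an event model $M$, with $\mathrm{pre}(e)=p$. Then $\vDash_{DEL}[e]K_ap$, but $\Rightarrow[e]K_ap$ is derivable neither in $\mathbf H$ nor in the calculus printed in LP.*

*Proof.* Every world of $\mathcal M\times M$ satisfies $p$, so the formula is valid.

Take a general model with two worlds $w\sim_av$ and $V(p)=\{w\}$. Let $D_M=\{e,d\}$ with $e\sim_ad$, and let $Q(d)$ contain every position. Then $(v,d)$ is executable and falsifies $p$, so $(w,\epsilon)\nvDash[e]K_ap$. Theorem 3 applies. Since the formula contains no composition, a derivation in the printed calculus would also be one in $\mathbf H$. ∎

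The completeness argument of LP derives the reduction axiom for knowledge with the binder $\bigwedge_{e\sim_ax}$ in place of the finite conjunction over event points. No rule identifies the two. We supply the missing link by branching over event points, as in the tableaux of Aucher and Schwarzentruber (2013).

**Definition 8 (The calculus $\mathbf H^+$).** An entry between constants is *true* if it holds in their event model. An *assignment* for $\mathfrak E$ replaces its variables by constants of the same sort so that every entry becomes true. The calculus $\mathbf H^+$ extends $\mathbf H$ by the rule
$$\frac{\sigma G\parallel\mathfrak F\quad\text{for every assignment }\sigma\text{ for }\mathfrak E}{G\parallel\mathfrak E}\ (\mathrm{Evt})$$
where $\mathfrak F$ is any store of true entries between constants. Sequents of one world-component whose labels become equal are joined. The rule has finitely many premises, possibly none.

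**Theorem 6 (Soundness and completeness for DEL).** *A hypersequent is derivable in $\mathbf H^+$ iff it has no standard countermodel. In particular, for $A\in\mathcal L_{DEL}$, the sequent $\Rightarrow A$ is derivable in $\mathbf H^+$ iff $\vDash_{DEL}A$.*

*Proof.* In a standard countermodel of $G\parallel\mathfrak E$, the values of the variables form an assignment $\sigma$. This gives a countermodel of $\sigma G\parallel\mathfrak F$. Soundness follows as in Theorem 3. Conversely, a standard countermodel of $\sigma G\parallel\mathfrak F$, extended by $\sigma$, is one of $G\parallel\mathfrak E$.

For completeness, we may therefore pass to an underivable premise of (Evt), and assume that $S_0$ has an empty store and no free variables. Build the branch of Theorem 4 with two changes.

- Follow each application of (R⋀) or (RK) at once by (Evt), with $\mathfrak F$ the store before that application, and choose an underivable premise. This replaces $\zeta$ or $\chi$ by a variable-free event or label that is related to $e$ or $\alpha$ in the event models.
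- For each true entry, include a task that adds it to the current store by (Evt).

No $S_n$ now has a free variable, and on constants of sort $M$ the limit relation $\approx_a$ is $\sim_a^M$. So we may take $D_M=E^M$, which gives a standard model. The proof of (4) is unchanged, since it uses only that the witnesses for (R⋀) and (RK) are $\approx_a$-related to $e$ and $\alpha$.

The last assertion follows from Lemma 2. ∎

## 6. Cut admissibility

**Theorem 7.** *The rule*
$$\frac{G\mid\eta:X\ /\!\!/_\alpha\,\Gamma\Rightarrow\Delta,A\parallel\mathfrak E\qquad\quad G\mid\eta:X\ /\!\!/_\alpha\,A,\Gamma\Rightarrow\Delta\parallel\mathfrak E}{G\mid\eta:X\ /\!\!/_\alpha\,\Gamma\Rightarrow\Delta\parallel\mathfrak E}\ (\mathrm{Cut})$$
*is admissible in $\mathbf H$ and in $\mathbf H^+$.*

*Proof.* Let $s$ be the displayed component, and suppose that the conclusion is not derivable in $\mathbf H$. By Theorem 4 it has a countermodel $h$. The free variables of $A$ occur in $\mathfrak E$, so $hA$ is either false or true at $hs$. Accordingly, $h$ is a countermodel of the left or of the right premise. By Theorem 3, that premise is not derivable. For $\mathbf H^+$, use standard countermodels and Theorem 6. ∎

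Other structural properties follow in the same way.

**Corollary 8.** *In both calculi, contraction is admissible, as is weakening by formulas, components or world-components. Every rule in the table is invertible.*

*Proof.* For weakening and contraction, a countermodel of the conclusion restricts to one of the premise. For a rule in the table, a countermodel of any premise restricts to one of the conclusion. This is immediate when nothing is deleted. For the rules marked †, it follows from the truth clause of the principal formula, using Lemma 1(b) for (RK). Now apply Theorems 3 and 4, or Theorem 6. ∎

It remains to explain why the printed axiom had to be changed.

**Proposition 9.** *With the one-step axiom of LP in place of (Ax2), cut is not admissible.*

*Proof.* Let $e$ be as in Proposition 5, and consider
$$S\;=\;/\!\!/_{e\cdot e\cdot e}\ \mathrm{pre}(x)\Rightarrow\quad/\!\!/_{(e;e)\cdot e}\ \Rightarrow\quad/\!\!/_{((e;e);e)}\ \Rightarrow\mathrm{pre}(x)\quad\parallel\ e\sim_ax.$$
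Adding $\mathrm{pre}(x)$ to either side of the middle sequent gives a one-step axiom. So $S$ follows from two axioms by one cut.

Suppose that $S$ has a cut-free derivation. Reading upwards, all labels remain variable-free. Every formula other than the two displayed atoms is built from $p$ by conjunction and variable-free event modalities. Hence no modal rule or ⋀-rule is used, and no further occurrence of $\mathrm{pre}(x)$ appears. The two displayed atoms do not form a one-step axiom, since their labels have lengths 3 and 1.

Erasing these atoms throughout thus gives a derivation in $\mathbf H$ of the hypersequent with three empty components. That hypersequent has a standard countermodel: take one world satisfying $p$, and let $hx=e$. This contradicts Theorem 3. ∎

## 7. Conclusions

Once the composition axiom is closed under transitivity, and with the conventions of Section 4, the calculus of Lerouvillois and Poggiolesi is sound and complete for general models. Cut admissibility follows from a check of the rules and one induction along a fair branch. Adding (Evt) restricts the models to the standard ones and gives a cut-free calculus that is complete for DEL over S5.

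The proof establishes admissibility only. It supplies neither local reductions of cuts nor the height-preserving forms of the structural rules. A natural next step is to bound the search, so as to obtain finite countermodels and a decision procedure within the calculus.

## References

Aucher, G., Schwarzentruber, F., 2013. On the complexity of dynamic epistemic logic. In: *Proceedings of TARK 2013*. arXiv:1310.6406.

Balbiani, P., van Ditmarsch, H., Herzig, A., de Lima, T., 2010. Tableaux for public announcement logic. *Journal of Logic and Computation* 20, 55–76.

Baltag, A., Moss, L., Solecki, S., 1998. The logic of public announcements, common knowledge, and private suspicions. In: *Proceedings of TARK VII*, 43–56.

van Benthem, J., Gerbrandy, J., Hoshi, T., Pacuit, E., 2009. Merging frameworks for interaction. *Journal of Philosophical Logic* 38, 491–526.

Bílková, M., Fussner, W., Kuznets, R., 2025. Agent interpolation for knowledge. arXiv:2505.23401.

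van Ditmarsch, H., van der Hoek, W., Kooi, B., 2007. *Dynamic Epistemic Logic*. Springer.

Frittella, S., Greco, G., Kurz, A., Palmigiano, A., Sikimić, V., 2016. A proof-theoretic semantic analysis of dynamic epistemic logic. *Journal of Logic and Computation* 26. arXiv:1805.07584.

Henkin, L., 1950. Completeness in the theory of types. *Journal of Symbolic Logic* 15, 81–91.

Lerouvillois, C., Poggiolesi, F., 2026a. Dynamic hypersequents for public announcement logic. *Review of Symbolic Logic* 19, 491–518.

Lerouvillois, C., Poggiolesi, F., 2026b. Dynamic proof theory for dynamic epistemic logic. arXiv:2609.37440.

Lerouvillois, C., Straßburger, L., 2026. Going deep inside public announcement logic. arXiv:2611.21157.

Liu, S., Sano, K., 2026. Sequent calculi for public announcement logic and action model logic. *Synthese* 208, 1–46.

Nomura, S., Ono, H., Sano, K., 2020. A cut-free labelled sequent calculus for dynamic epistemic logic. *Journal of Logic and Computation* 30, 321–348.

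Poggiolesi, F., 2008. A cut-free simple sequent calculus for modal logic S5. *Review of Symbolic Logic* 1, 3–15.

Poggiolesi, F., 2013. From single agent to multi-agent via hypersequents. *Logica Universalis* 7, 147–166.

Schütte, K., 1977. *Proof Theory*. Springer.

Wang, Y., Cao, Q., 2013. On axiomatizations of public announcement logic. *Synthese* 190, 103–134.
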